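\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bj}{\mathbf{j}}

\begin{document}
\title{Equivalence and Singularity of Extremes\\ on Countable Alphabets\footnote{{\it MSC 2020 Subject Classifications.} Primary 60G30; secondary 60G55, 62G32. {\it Keywords and phrases.} Tail index, domains of attraction, species accumulation curve, Kakutani dichotomy, rigidity.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observation from a countable alphabet is extreme if its letter has not occurred before. We ask what the times of the extremes reveal about the underlying distribution. For any two distributions with infinite support, the laws of these times are either equivalent or singular, and they are singular whenever the domains of attraction differ. The main theorem is a necessary and sufficient condition for equivalence, in terms of Zhang's tail indices $t_n$ alone. It holds whenever one of the two distributions satisfies $\sum 1/(nt_n)<\infty$ and $\inf t_{2n}/t_n>0$, as every power law does. The series $\sum 1/(nt_n)$ also marks a sharp transition, with no regularity assumption: it diverges if and only if a single additional letter can be detected with certainty, and if and only if the later extremes determine the number of earlier ones.
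\end{abstract}

\section{Introduction and Summary.}

Let $X_1,X_2,\dots$ be independent observations from a distribution $P=\{p_k;k\ge1\}$ on a countable alphabet $\mathscr X$. Following Zhang (2018), call an observation \emph{extreme} if its letter is new, and put
\[
\xi_n=1[X_{n+1}\notin\{X_1,\dots,X_n\}],\qquad
\zeta_n=\E\xi_n=\sum_{k}p_k(1-p_k)^n,\qquad t_n=n\zeta_n .
\]
Zhang calls $t_n$ the tail index. He places $P$ in Domain 0 if $t_n\to0$, in Domain 1 if $0<\limsup t_n<\infty$, in Domain 2 if $t_n\to\infty$, and in Domain $T$ otherwise. Domain 0 consists of the distributions with finite support, and $\mathscr P_+$ denotes the class of all the others.

This classification rests on the premise that the tail index captures the behavior of the extremes. But $t_n$ is only an expectation, while a statistician sees one path of a dependent process. Two questions follow. Which differences between tail indices are visible in one path? Can the path reveal differences between distributions whose tail indices are close?

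Let $\mu_P$ be the law of $\{\xi_n;n\ge1\}$. Observing this sequence is the same as observing the species accumulation curve, since $S_n=\xi_1+\dots+\xi_n$ is one less than the number of distinct letters among $X_1,\dots,X_{n+1}$. One path separates $P$ from $Q$ with certainty exactly when $\mu_P$ and $\mu_Q$ are singular, written $\mu_P\perp\mu_Q$. At the other end, the two laws may be equivalent, written $\mu_P\sim\mu_Q$, and then they have the same almost sure properties. Our answers involve
\[
\kappa_n=\E S_n=\sum_{m\le n}\frac{t_m}{m},\qquad R(P)=\sum_{n\ge1}\frac1{nt_n(P)},
\]
and
\begin{equation}\label{Delta}
\Delta(P,Q)=\sum_{n\ge1}\frac{[t_n(P)-t_n(Q)]^2+[\kappa_n(P)-\kappa_n(Q)]^2}{n\,[t_n(P)+t_n(Q)]}.
\end{equation}

\begin{remark}
For continuous distributions on the real line, the law of the record times does not depend on the distribution (R\'enyi, 1962). On alphabets, discovery times are informative and are used as data; see Zito et al.\ (2020). Their continuous-time version goes back to Karlin (1967). It is also the exponential order statistic model of software reliability, for which Miller (1985) discusses the difficulty of distinguishing models from one realization.
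\end{remark}

\begin{remark}\label{labels}
If every discovery time carries its label, then in continuous time the theorem of Kakutani (1948) gives equivalence exactly when $\sum_k\ln^2(p_k/q_k)<\infty$. Without labels the law is not a product measure, and Example~\ref{blocks} shows that this condition is far from necessary. For finitely many unlabelled observations, Han and Niles-Weed (2024) bound the distance to an identically distributed sample, and the effect of changing one component. Here all of infinitely many components change at once.
\end{remark}

\begin{definition}
A distribution $P\in\mathscr P_+$ is said to be
\begin{enumerate}
\item \emph{rigid} if, for every $L$, $S_L$ is almost surely a measurable function of $\{\xi_n;n>L\}$;
\item \emph{tolerant} if, for every $L$, each of the $2^L$ values of $(\xi_1,\dots,\xi_L)$ almost surely has positive conditional probability given $\{\xi_n;n>L\}$.
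\end{enumerate}
\end{definition}

\begin{remark}
These notions are adapted from Holroyd and Soo (2013), Peres and Sly (2014) and Ghosh and Peres (2017). On a logarithmic scale the discovery times are the points $-\ln p_k$ with independent Gumbel perturbations, so the work on perturbed lattices is the closest to ours. Djellouli and Gaudreau Lamarre (2025) study non-uniform sets of the form $\{\|z\|^\alpha+g_z\}$. We take from this literature the use of linear statistics to prove rigidity. Lemma~\ref{clones} and the shifted binomial variables in the proof of Theorem~\ref{threshold} follow the proof of Theorem 3.1 of Peres and Sly (2014), and Lemma~\ref{zeroone} is an analogue of their Proposition 1.5.
\end{remark}

The principal results are as follows.
\begin{enumerate}
\item If $R(P)<\infty$ and $\inf_n t_{2n}(P)/t_n(P)>0$, then for every $Q\in\mathscr P_+$ we have $\mu_P\sim\mu_Q$ when $\Delta(P,Q)<\infty$, and $\mu_P\perp\mu_Q$ otherwise (Theorem~\ref{main}).
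\item Every $P\in\mathscr P_+$ is rigid if $R(P)=\infty$ and tolerant if $R(P)<\infty$ (Theorem~\ref{threshold}).
\end{enumerate}
Two further results accompany them.
\begin{enumerate}
\item For all $P,Q\in\mathscr P_+$ the two laws are equivalent or singular, and $\Delta(P,Q)=\infty$ implies singularity. Distributions in different domains always give singular laws.
\item The boundary between rigidity and tolerance lies inside Domain 2, at tails of the form $e^{-\sqrt k}$.
\end{enumerate}
Section 2 contains the proofs, Section 3 the examples, and Section 4 the consequences for testing.

\section{Main Results.}

Throughout, $P,Q\in\mathscr P_+$, and their positive probabilities are listed in non-increasing order. The positive constants $c$ and $C$ depend only on $P$ and $Q$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

For a non-empty finite set $A$ of letters of positive probability, let $\mu_{P,A}$ be the law of the sequence $1[X_n\notin A\cup\{X_1,\dots,X_{n-1}\}]$, $n\ge1$. Put $\mu_{P,\emptyset}=\mu_P$.

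\begin{lemma}\label{zeroone}
\begin{enumerate}
\item Under $\mu_{P,A}$ every initial word $w\in\{0,1\}^L$ has positive probability. Given $w$, the law of the rest of the sequence is a mixture, with positive weights, of all the $\mu_{P,A'}$ with $A'\supseteq A$ and $\#A'=\max(\#A,1)+\sum_iw_i$.
\item Any two laws $\mu_{P,A}$ and $\mu_{Q,A'}$ are equivalent or singular.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1, condition on the union $A'$ of $A$ and the letters seen so far. Every $A'$ of the stated size can occur with $w$: put its new letters at the ones of $w$, and repeat an old letter at the zeros.

Let $\mathcal G$ be the countable group of permutations of finitely many coordinates. By part 1, $\mathcal G$ maps $\mu_{P,A}$-null sets to null sets. A permutation of $X_1,\dots,X_L$ preserves the set of letters seen by time $L$, so it changes the indicator sequence by an element of $\mathcal G$. By the Hewitt--Savage law, every $\mathcal G$-invariant event has probability 0 or 1. If an event is null for one of the two laws but not for the other, the union of its $\mathcal G$-images therefore has probability 0 under the first and 1 under the second.
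\end{proof}

\begin{lemma}\label{variance}
For every finitely supported real sequence $\{a_n\}$,
\[
\Var\sum_na_n\xi_n\le C\sum_na_n^2\zeta_n,\qquad
\Var\sum_na_nS_n\le C\sum_na_n^2n^2\zeta_n .
\]
\end{lemma}
\begin{proof}
By separating positive and negative parts we may assume $a_n\ge0$. For $m<n$,
\[
\E\xi_m\xi_n=\sum_{k\ne l}p_kp_l(1-p_k-p_l)^m(1-p_l)^{n-m-1}\le\zeta_m\zeta_{n-1}.
\]
Hence $\Cov(\xi_m,\xi_n)\le\zeta_m\delta_n$, where $\delta_n=\zeta_{n-1}-\zeta_n=\sum_kp_k^2(1-p_k)^{n-1}$. Two applications of the Cauchy--Schwarz inequality give
\[
\sum_{m<n}a_ma_n\zeta_m\delta_n\le\Big(\sum_na_n^2\zeta_n\Big)\Big(\sum_nn\delta_n^2/\zeta_n\Big)^{1/2}.
\]
The last series is at most $1/(1-p_1)$, because $\delta_n^2\le\zeta_{n-1}\sum_kp_k^3(1-p_k)^{n-1}$ and $\zeta_n\ge(1-p_1)\zeta_{n-1}$. Together with $\Var\xi_n\le\zeta_n$, this proves the first bound.

Next, $S_n+1=\sum_k1[\tau_k\le n+1]$, where $\tau_k$ is the time at which letter $k$ first occurs. Indicators belonging to different letters have non-positive covariance, since $1-p_k-p_l\le(1-p_k)(1-p_l)$. So for $m\le n$,
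\[
\Cov(S_m,S_n)\le\sum_k\Pr(\tau_k\le m+1)\Pr(\tau_k>n+1)\le2m\zeta_n\le2m\sqrt{\zeta_m\zeta_n}.
\]
With $y_n=na_n\sqrt{\zeta_n}$, the second variance is at most $4\sum_{m\le n}y_my_n/n$. By Hardy's inequality this is at most $8\sum_ny_n^2$.
\end{proof}

\begin{theorem}\label{necessity}
For all $P,Q\in\mathscr P_+$, either $\mu_P\sim\mu_Q$ or $\mu_P\perp\mu_Q$. If $\Delta(P,Q)=\infty$, then $\mu_P\perp\mu_Q$.
\end{theorem}
\begin{proof}
The first statement is contained in Lemma~\ref{zeroone}. Consider the statistics
\begin{equation}\label{tests}
\sum_{n\le N}\frac{\zeta_n(P)-\zeta_n(Q)}{\zeta_n(P)+\zeta_n(Q)}\,\xi_n
\qquad\text{and}\qquad
\sum_{n\le N}\frac{\kappa_n(P)-\kappa_n(Q)}{n^2[\zeta_n(P)+\zeta_n(Q)]}\,S_n .
\end{equation}
For each of them, the means under $P$ and $Q$ differ by the $N$th partial sum $\sigma_N$ of the corresponding part of (\ref{Delta}). By Lemma~\ref{variance}, the variance under either law is at most $C\sigma_N$. If $\Delta(P,Q)=\infty$, then $\sigma_N\to\infty$ for one of the two statistics. Chebyshev's inequality then gives events whose probabilities tend to 1 under $\mu_P$ and to 0 under $\mu_Q$.
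\end{proof}

\begin{corollary}\label{domains}
If $\Delta(P,Q)<\infty$, then $t_n(P)$ and $t_n(Q)$ have the same lower limit and the same upper limit. Consequently, distributions in different domains give singular laws.
\end{corollary}
\begin{proof}
Fix $\varepsilon\in(0,1)$ and let $n'=\lceil(1-\varepsilon)n\rceil$. Since $\sum_m(\sqrt{\zeta_m(P)}-\sqrt{\zeta_m(Q)})^2\le\Delta(P,Q)$, the smallest term with $n'\le m\le n$ is $o(1/n)$. As $\zeta_m$ decreases in $m$,
\begin{equation}\label{compare}
\sqrt{t_n(Q)}\le\sqrt{t_{n'}(P)/(1-\varepsilon)}+o(1).
\end{equation}
The same holds with $P$ and $Q$ exchanged, and $n'$ runs through all large integers. Letting $\varepsilon\to0$ gives the first statement. The second follows from Theorem~\ref{necessity}, and from the fact that $S_n$ is bounded in Domain 0 and almost surely unbounded outside it.
\end{proof}

To prove equivalence we pass to continuous time. Let $f_p$ be the exponential law with rate $p$. For any summable sequence $P$ of positive rates, let $T_k\sim f_{p_k}$ be independent, and let $\Pi_P$ be the law of the unlabelled set $\{T_k\}$. Put
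\[
z_P(u)=\sum_kp_ke^{-p_ku},\qquad h_P(u)=uz_P(u),\qquad\Phi_P(u)=\sum_k(1-e^{-p_ku}).
\]
For a probability distribution, $|h_P'|\le1$ and $|\Phi_P'|\le1$. Since $0\le e^{-np}-(1-p)^n\le np^2e^{-np}$, it follows that
\begin{equation}\label{poisson}
h_P(u)=t_n+O(1),\qquad\Phi_P(u)=\kappa_n+O(1)\qquad(n\le u\le n+1).
\end{equation}
Also $\sum_{n\le m<2n}1/(mt_m)\ge1/(4t_n)$ and $h_P(n)\ge t_n$. Therefore
\begin{equation}\label{dyadic}
R(P)<\infty\quad\Longrightarrow\quad t_n\to\infty\ \text{ and }\ \sum_j1/h_P(2^j)<\infty .
\end{equation}

We use two classical facts. Two infinite product measures are not singular if the product of the Hellinger affinities of their factors is positive (Kakutani, 1948). Two Poisson processes whose intensities $\lambda,\lambda'$ have the same zero set have equivalent laws if $\int(\sqrt\lambda-\sqrt{\lambda'})^2<\infty$ (see Takahashi, 1990).

\begin{lemma}\label{transfer}
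Let the finite sets $A$ and $A'$ be both empty or both non-empty. If $\int_0^\infty(z_P-z_Q)^2\,du<\infty$, and $\Pi_{P\setminus A}$ and $\Pi_{Q\setminus A'}$ are not singular, then $\mu_{P,A}\sim\mu_{Q,A'}$.
\end{lemma}
\begin{proof}
Draw the $X_n$ at the points of a Poisson process of unit rate. Color red the first arrival of each letter outside $A$, and color all other arrivals blue. The red set has law $\Pi_{P\setminus A}$. Given the labelled red points, the blue set is Poisson with intensity $1-\pi(u)$, where $\pi(u)=\sum_{k\notin A}p_k1[T_k>u]$. Let $\tau$ be the first red point if $A$ is empty, and let $\tau=0$ otherwise. The intensity vanishes before $\tau$ and is positive after it.

We have $\int_0^\infty\Var\pi(u)\,du\le\sum_kp_k=1$, and $\E\pi-z_P$ decays exponentially. So $\int(\pi-z_P)^2<\infty$ almost surely. Since $z_P(u)\to0$, the conditional law of the blue set is equivalent to the Poisson law with intensity $(1-z_P(u))1[u>\tau]$, which depends only on the unlabelled red set. By hypothesis the same reference intensity works for $(Q,A')$. The two laws of the colored configuration are thus not singular. Neither are the laws of the sequence of colors, and Lemma~\ref{zeroone} applies.
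\end{proof}

For $j\ge1$, let $\nu_j$ be the uniform law on $I_j=(2^{j-1},2^j]$, and put $b_j=(\nu_j+\nu_{j+1})/2$.

\begin{lemma}\label{clones}
For any summable sequence $P$ of rates, the letters can be given independent random types in $\{0,1,2,\dots\}$ so that, given the types, the $T_k$ are independent and those of type $j\ge1$ have law $b_j$. The number $N_j$ of letters of type $j$ satisfies
\[
\Pr\big(N_j<h_P(2^{j+1})/8\big)\le16/h_P(2^{j+1}).
\]
\end{lemma}
\begin{proof}
Let $w_{kj}=2^{j-1}p_k\exp(-2^{j+1}p_k)$. On $I_j$ the density of $\sum_iw_{ki}b_i$ is at most $2^{-j}(w_{kj}+w_{k,j-1})\le p_k\exp(-2^jp_k)$. Hence $\sum_iw_{ki}b_i\le f_{p_k}$. Give letter $k$ type $j$ with probability $w_{kj}$, and let type 0 carry the remainder. Then $N_j$ is a sum of independent indicators with mean $h_P(2^{j+1})/4$, and Chebyshev's inequality gives the bound.
\end{proof}

Call $Q$ a \emph{finite modification} of $P$ if the two sequences coincide after finitely many terms are removed from each. Its \emph{excess} is the number removed from $Q$ minus the number removed from $P$. Splitting one letter into two gives excess 1.

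\begin{theorem}\label{threshold}
Let $P\in\mathscr P_+$. Then $P$ is rigid if $R(P)=\infty$ and tolerant if $R(P)<\infty$. A finite modification $Q$ satisfies $\mu_Q\perp\mu_P$ if $R(P)=\infty$ and the excess is not zero, and $\mu_Q\sim\mu_P$ in all other cases.
\end{theorem}
\begin{proof}
Changing finitely many rates replaces $\Pi_P$ by an equivalent law. So Lemma~\ref{transfer} settles the case of excess zero.

\emph{Case 1: $R(P)=\infty$.} Let $\sigma_N=\sum_{L<n\le N}1/(nt_n)$ and $a_n=1/(\sigma_Nnt_n)$ for $L<n\le N$. Then
\[
\sum_na_n[\kappa_n-(S_n-S_L)]=S_L-\sum_na_n(S_n-\kappa_n).
\]
The left side depends only on $\{\xi_n;n>L\}$. The last sum has mean zero and, by Lemma~\ref{variance}, variance at most $C/\sigma_N\to0$. So $P$ is rigid. For a finite modification, $t_n(Q)\le Ct_n(P)$ and $\kappa_n(Q)-\kappa_n(P)$ tends to the excess. If the excess is not zero, then $\Delta(P,Q)=\infty$ and Theorem~\ref{necessity} applies.

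\emph{Case 2: $R(P)<\infty$.} Let $P'$ be any sequence obtained from $P$ by adding and removing finitely many rates, and fix $r\ge1$. By (\ref{dyadic}) and Lemma~\ref{clones}, applied to $P'$, there is $J$ such that with positive probability $N_j\ge h_{P'}(2^{j+1})/8\ge2r^2$ for all $j\ge J$. Condition on such types. The numbers $H_j$ of points of type $j$ that fall in $I_j$ are independent and binomial$(N_j,1/2)$.

The binomial$(N,1/2)$ probabilities $\beta_i$ satisfy
\[
\sum_i\big(\sqrt{\beta_i}-\sqrt{\beta_{i-1}}\big)^2\le\sum_{i=0}^{N+1}\frac{(\beta_i-\beta_{i-1})^2}{\beta_i+\beta_{i-1}}=\frac2{N+1}.
\]
By the triangle inequality, the laws of $H_j$ and $H_j+r$ have affinity at least $1-r^2/N_j$. So the laws of $\{H_j;j\ge J\}$ and $\{H_j+r;j\ge J\}$ are not singular. Given the $H_j$, the points of type at least $J$ consist of $H_J$ uniform points in $I_J$, and $H_j+N_{j-1}-H_{j-1}$ uniform points in $I_j$ for each $j>J$. Adding $r$ to every $H_j$ adds $r$ uniform points to $I_J$ and changes nothing else.

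Since $\nu_J\ll f_p$ for every $p$, it follows that $\Pi_{P'}$ is not singular to the law obtained by adding any $r$ rates to $P'$. Thus any two sequences of the form $P'$ give non-singular laws. By Lemma~\ref{transfer}, $\mu_Q\sim\mu_P$, and all the $\mu_{P,A}$ with $A\ne\emptyset$ are equivalent. By Lemma~\ref{zeroone}, the conditional laws of $\{\xi_n;n>L\}$ given the different initial words are then equivalent. Bayes' formula gives tolerance.
\end{proof}

It remains to prove that $\Delta(P,Q)<\infty$ is sufficient for equivalence. We shall deform the laws of half of the discovery times from $P$ to $Q$, while the other half provides smoothing through Lemma~\ref{clones}. The effect of the deformation is expanded to fourth order. The first-order term is controlled by $\Delta(P,Q)$. The second-order term is reduced to the first by the identity $e^{-pu}e^{-pv}=e^{-p(u+v)}$. The remaining terms are controlled by $R(P)$.

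In Lemmas~\ref{prelim} to \ref{path} we assume
\begin{equation}\label{standing}
R(P)<\infty,\qquad\inf_nt_{2n}(P)/t_n(P)>0,\qquad\Delta(P,Q)<\infty .
\end{equation}
Write $z=z_P$, $z_j=z(2^j)$ and $d_j=2^jz_j$, so that $\sum_j1/d_j<\infty$. Let $\mathcal K$ be either the set of odd indices or the set of even indices, and put
\[
D(u)=\sum_{k\in\mathcal K}(e^{-p_ku}-e^{-q_ku}),\qquad
\eta_j^2=\int_{2^{j-1}}^{2^{j+1}}\big[D(u)^2+u^2D'(u)^2\big]\frac{du}u .
\]
By the fundamental theorem of calculus, $|D|\le C\eta_j$ on $[2^{j-1},2^{j+1}]$.

\begin{lemma}\label{prelim}
\begin{enumerate}
\item $z_Q\asymp z$, and there is $a>0$ with $z(\lambda u)\ge c\lambda^{-a}z(u)$ for all $\lambda\ge1$ and $u>0$.
\item $\int_0^\infty(z_P-z_Q)^2\,du<\infty$ and $\sum_j\eta_j^2/d_j<\infty$.
\item $z(1/p_k)\asymp z(1/q_k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use (\ref{compare}) with $\varepsilon=1/2$ in both directions. Since $t_n(P)\to\infty$ and $\zeta_{2n}(P)\ge c\zeta_n(P)$, this gives $t_n(Q)\asymp t_n(P)$. By (\ref{poisson}), $z_Q\asymp z$ and $z(2u)\ge cz(u)$, and part 1 follows.

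Now (\ref{poisson}) and (\ref{standing}) give
\[
\int_1^\infty\frac{1+(\Phi_P-\Phi_Q)^2+(h_P-h_Q)^2}{u\,h_P}\,du<\infty .
\]
As $z\le1$, this contains the first claim of part 2. If a function $\varphi$ has total variation at most 1, the sums of $\varphi(p_k)$ over odd and over even $k$ differ by at most 1. Taking $\varphi(p)=1-e^{-pu}$ and $\varphi(p)=pue^{-pu}$, we get
\begin{equation}\label{halves}
\sum_{k\in\mathcal K}(1-e^{-p_ku})=\tfrac12\Phi_P(u)+O(1),\qquad
\sum_{k\in\mathcal K}p_kue^{-p_ku}=\tfrac12h_P(u)+O(1),
\end{equation}
and the same holds for $Q$. This proves part 2. In particular $\Phi_Q-\Phi_P=o(h_P)$.

For part 3, suppose $p_k\ge q_k$; the other case is symmetric, by part 1. Let $u=\lambda/p_k$, where $\lambda\ge1$ is a large constant. Then
\[
\Phi_Q(u)\le k+u\sum_{l>k}q_l\le k+e\,u\,z_Q(1/q_k).
\]
On the other hand, $1-e^{-y}\ge ye^{-y}$ for $y\ge0$, and $p_lu\ge\lambda$ for $l\le k$. Hence
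\[
\Phi_P(u)\ge k+h_P(u)-2\sum_{l\le k}p_lue^{-p_lu}\ge k+h_P(u)-2e^{-\lambda/2}uz(u/2)\ge k+\tfrac12h_P(u).
\]
So $z(u)\le Cz(1/q_k)$ for large $k$. By part 1, $z(1/q_k)\le z(1/p_k)\le Cz(1/q_k)$.
\end{proof}

Fix integers $J<J'$, with $J$ large. From now on all constants are independent of $J$ and $J'$. \emph{Censor} the times by sending $(0,2^J]$ to the point $0$ and $(2^{J'},\infty)$ to the point $\infty$. Measures keep their names after censoring. Thus they live on $\mathcal E=\{0\}\cup(2^J,2^{J'}]\cup\{\infty\}$, with $I_J=\{0\}$, $\nu_J=\delta_0$ and $\nu_{J'+1}=\delta_\infty$. The indices $i,j,j_1,j_2,\dots$ range over $\{J,\dots,J'\}$.

For a finite signed measure $g$ on $\mathcal E$ with distribution function $F$, define its $j$th \emph{piece} by
\[
g^{[j]}=g|_{I_j}-g(I_j)\nu_j+F(2^j)(\nu_j-\nu_{j+1}).
\]
Each piece has mass zero. If $g$ has mass zero, summation by parts gives $g=\sum_jg^{[j]}$. Let $\|g^{[j]}\|$ be the norm in $L^2(b_j)$ of the density $dg^{[j]}/db_j$. Then
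\begin{equation}\label{piece}
\|g^{[j]}\|^2\le4F(2^j)^2+2^j\int_{I_j}F'(u)^2\,du,
\end{equation}
where the integral is omitted for $j=J$. For a measure on $\mathcal E^r$ and $\bj=(j_1,\dots,j_r)$, take pieces in each variable, and take norms in $L^2(b_{j_1}\otimes\dots\otimes b_{j_r})$. For an array $V=\{V_{\bj}\}$ put
\[
\|V\|_*^2=\sum_{\bj}\frac{\|V_{\bj}\|^2}{d_{j_1}\cdots d_{j_r}} .
\]
Applied to a single measure, $\|\cdot\|_*$ refers to the array of its pieces.

The finite signed measures on finite configurations of points of $\mathcal E\setminus\{\infty\}$, counted with multiplicity, form a commutative Banach algebra. Its product is convolution under superposition, and its norm $\|\cdot\|_{\TV}$ is total variation. A measure on $\mathcal E^r$ gives an element of this algebra by forgetting the order of the points and deleting those at $\infty$. Thus $\delta_\infty$ is the unit, and the censored $\Pi_P$ is the product $\prod_kf_{p_k}$.

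\begin{lemma}\label{smooth}
Let $B=B_0\prod_jb_j^{N_j}$, where $B_0$ is a probability law and $N_j\ge\max(4,cd_j)$. For $r\le4$, let $B_{\bj}$ be this product with the factors $b_{j_1},\dots,b_{j_r}$ removed. Suppose that each $V_{\bj}$ has a density $v_{\bj}\in L^2(b_{j_1}\otimes\dots\otimes b_{j_r})$ with mean zero in each variable. Then
\[
\Big\|\sum_{\bj}V_{\bj}B_{\bj}\Big\|_{\TV}\le C\|V\|_* .
\]
\end{lemma}
\begin{proof}
Let $N_j'=\lfloor N_j/4\rfloor$. Among the independent points that make up $B$, choose distinct points $Y(j,\alpha,l)$ with law $b_j$, for $1\le\alpha\le r$ and $1\le l\le N_j'$. Put
\[
Z=\sum_{\bj}\frac1{N'_{j_1}\cdots N'_{j_r}}\sum_{l_1,\dots,l_r}v_{\bj}\big(Y(j_1,1,l_1),\dots,Y(j_r,r,l_r)\big).
\]
The signed measure in the lemma is the image of $Z\,d\Pr$ under the map that forgets labels. Its norm is therefore at most $(\E Z^2)^{1/2}$. Distinct summands of $Z$ are orthogonal, since each contains a variable that the other does not. So $\E Z^2=\sum_{\bj}\|V_{\bj}\|^2/(N'_{j_1}\cdots N'_{j_r})$.
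\end{proof}

Smoothing bounds of this kind are familiar for convolutions and permutation mixtures; compare Roos (2010) and Han and Niles-Weed (2024).

Define the \emph{scale} $x=x(k)\ge0$ of an index $k\in\mathcal K$ by $2^{-x-1}<\max(p_k,q_k)\le2^{-x}$, and let $n_x$ be the number of indices of scale $x$. Then
\begin{equation}\label{counts}
\sum_{x'\ge x}n_{x'}2^{-x'}\le2e\,[z_P(2^x)+z_Q(2^x)]\le Cz_x,\qquad\text{and so}\qquad n_x\le Cd_x .
\end{equation}
By Lemma~\ref{prelim}, there is $c_0>0$ such that both $p_k$ and $q_k$ lie in the interval
\[
U_x=\{p\in(0,2^{-x}];\ z(1/p)\ge c_0z_x\},\qquad x=x(k).
\]
Let $\mathcal F_x$ be the convex hull of $\{f_p;p\in U_x\}$, and put
\[
\omega_x^-(j)=\min(1,2^{j-x}),\qquad\omega_x^+(j)=\min(1,z_j/z_x).
\]

\begin{lemma}\label{pieces}
For $f,f'\in\mathcal F_x$,
\begin{equation}\label{tails}
\|f^{[j]}\|\le C\omega_x^-(j),\quad\|(f-\delta_0)^{[j]}\|\le C\omega_x^+(j),\quad\|(f-f')^{[j]}\|\le C\omega_x^-(j)\omega_x^+(j).
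\end{equation}
For $p,p'\in U_x$,
\begin{equation}\label{lipschitz}
\frac{\|(f_p-f_{p'})^{[j]}\|}{\sqrt{d_j}}\le C\,\big|(2^xp)^{1/4}-(2^xp')^{1/4}\big|\,\frac{2^{-|j-x|/4}}{\sqrt{d_x}} .
\end{equation}
\end{lemma}
\begin{proof}
Let $p\in U_x$, $y=2^jp$ and $\rho=2^xp\le1$. By Lemma~\ref{prelim},
\begin{equation}\label{lower}
z_j\ge c(1+y)^{-a}z(1/p)\ge c(1+y)^{-a}z_x .
\end{equation}
By (\ref{piece}), $\|f_p^{[j]}\|\le C\min(1,y)$ and $\|(f_p-\delta_0)^{[j]}\|\le Ce^{-y/4}$. With (\ref{lower}) and convexity, these give the first two bounds in (\ref{tails}). The third follows because one of $\omega_x^-(j)$ and $\omega_x^+(j)$ always equals 1.

The measure $p\,\partial_pf_p$ has distribution function $pue^{-pu}$, so its $j$th piece has norm at most $Cye^{-y/4}$. By (\ref{lower}), $d_j\ge c(y/\rho)(1+y)^{-a}d_x$. Since $\min(y,1/y)\le2^{-|j-x|}/\rho$,
\[
\frac{\|(p\,\partial_pf_p)^{[j]}\|}{\sqrt{d_j}}\le\frac{C\rho^{1/2}\min(y,1/y)^{1/4}}{\sqrt{d_x}}\le\frac{C\rho^{1/4}\,2^{-|j-x|/4}}{\sqrt{d_x}} .
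\]
Integration with respect to $dp/p=d\rho/\rho$ gives (\ref{lipschitz}).
\end{proof}

The next lemma supplies the deformation. The obvious choice $(1-s)f_{p_k}+sf_{q_k}$ creates a second-order error for every letter. We arrange instead that only a few letters are in transition at any time, and that their error stays constant for most of the path. A dot denotes differentiation in $s$.

\begin{lemma}\label{path}
There are Lipschitz paths $g_k(s)\in\mathcal F_{x(k)}$, $0\le s\le3$, $k\in\mathcal K$, from $f_{p_k}$ to $f_{q_k}$, with the following properties.
\begin{enumerate}
\item For almost every $s$, $\dot g_k$ is $\sigma_k(s)\ge0$ times a difference of two members of $\mathcal F_{x(k)}$, and $\sum_{k:\,x(k)=x}\sigma_k(s)=n_x$.
\item The measures $M_1=\sum_k\dot g_k$ and $M_2=\sum_k(\dot g_k\otimes g_k+g_k\otimes\dot g_k)$ satisfy
\[
\lim_{J\to\infty}\ \sup_{J'}\int_0^3\big(\|M_1\|_*+\|M_2\|_*\big)\,ds=0 .
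\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: the construction.} Cut $[0,1]$ into $\lceil d_x^{1/4}\rceil$ equal cells. Put two indices of scale $x$ in the same group if their values of $(2^xp_k)^{1/4}$ share a cell and their values of $(2^xq_k)^{1/4}$ also share a cell. Both sequences are monotone, so there are at most $Cd_x^{1/4}$ groups of scale $x$. For a group $G$ of size $m$, let $f_G$ be the average of the $f_{p_k}$ over $G$, and $f_G'$ the average of the $f_{q_k}$.

The path has three stages, each parametrized here by $s\in[0,1]$. In the first, $g_k$ moves linearly from $f_{p_k}$ to $f_G$. In the third, it moves linearly from $f_G'$ to $f_{q_k}$. In the second, number the members of $G$ by $l=1,\dots,m$ and let
\[
g_l=f_G+\theta_l(s)(f_G'-f_G),\qquad\sum_l\theta_l(s)=ms,
\]
where the $\theta_l$ increase from 0 to 1 in the following order. First $\theta_1$ increases to $1/2$. Then, for $l=1,\dots,m-1$ in turn, the pair $(\theta_l,\theta_{l+1})$ moves from $(1/2,0)$ to $(1,1/2)$ along a quarter of the circle
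\[
(\theta_l-1/2)^2+(\theta_{l+1}-1/2)^2=1/4 .
\]
Finally $\theta_m$ increases to 1. Property 1 is clear.

The function $v_G=\sum_l\theta_l(1-\theta_l)$ equals $1/4$ whenever $1/2\le ms\le m-1/2$. With $\bar s=\min(s,1-s)$, we therefore have $|\dot v_G|\le\min(m,1/\bar s)$. By (\ref{counts}),
\begin{equation}\label{vdot}
\sum_{G\text{ of scale }x}|\dot v_G|\le C\min\big(d_x,\ d_x^{1/4}/\bar s\big)\le C\bar s^{-2/3}d_x^{1/2}.
\end{equation}

\emph{Step 2: the measure $M_1$.} It vanishes in the first and third stages. In the second stage it equals $\sum_k(f_{q_k}-f_{p_k})$, whose distribution function is $D$. By (\ref{piece}), $\|M_1^{[j]}\|\le C\eta_j$. Hence $\|M_1\|_*^2\le C\sum_{j\ge J}\eta_j^2/d_j\to0$.

\emph{Step 3: the error terms in $M_2$.} Put
\[
\Gamma=\sum_G\sum_{k\in G}(f_{p_k}-f_G)^{\otimes2},\quad
\Gamma'=\sum_G\sum_{k\in G}(f_{q_k}-f_G')^{\otimes2},\quad
\Lambda=\sum_k(f_{q_k}^{\otimes2}-f_{p_k}^{\otimes2}).
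\]
Expanding $\sum_{k\in G}g_k^{\otimes2}$ shows that in the three stages $M_2$ equals, respectively,
\[
-2(1-s)\Gamma,\qquad\Lambda+\Gamma-\Gamma'-\sum_G\dot v_G\,(f_G'-f_G)^{\otimes2},\qquad2s\Gamma' .
\]
Apply (\ref{lipschitz}). The difference of fourth roots there is at most $d_x^{-1/4}$ for the terms of $\Gamma$ and $\Gamma'$, and at most 1 for $f_G'-f_G$. By (\ref{counts}) and (\ref{vdot}), the $(j,i)$ piece of each term other than $\Lambda$ has norm at most
\[
C\bar s^{-2/3}\sqrt{d_jd_i}\,\gamma_{ji},\qquad\text{where}\quad\gamma_{ji}=\sum_{x\ge0}d_x^{-1/2}\,2^{-(|j-x|+|i-x|)/4}.
\]
By the Cauchy--Schwarz inequality, $\sum_{j,i\ge1}\gamma_{ji}^2\le C\sum_x1/d_x<\infty$. The part of this sum with $j,i\ge J$ thus tends to zero, and $\bar s^{-2/3}$ is integrable.

\emph{Step 4: the measure $\Lambda$.} It is symmetric, with distribution function
\[
D(u)+[D(v)-D(u+v)].
\]
Let $j\le i$. The term $D(u)$ is the distribution function of $\sum_k(f_{q_k}-f_{p_k})\otimes\delta_0$, and contributes at most $C\eta_j$ to the norm of the $(j,i)$ piece. By the definition of pieces, the term $F(u,v)=D(v)-D(u+v)$ contributes at most
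\[
C\sup\big(|F|+2^j|F_u|+2^i|F_v|+2^{i+j}|F_{uv}|\big)\le C\,2^{j-i}\sup_{[1/2,2]}\big(|\varphi|+|\varphi'|\big).
\]
Here the first supremum is over $[2^{j-1},2^j]\times[2^{i-1},2^i]$, and $\varphi(y)=2^iD'(2^iy)$.

On $[1/2,2]$ we have $\|\varphi\|_{L^2}\le C\eta_i$ and
\[
|\varphi'''|\le C\,2^i\,[z_P(2^{i-2})+z_Q(2^{i-2})]\le Cd_i .
\]
On any subinterval of length $\ell\le1$, compare $\varphi$ with its quadratic Taylor polynomial. Since all norms on quadratic polynomials are equivalent, rescaling gives $|\varphi|+|\varphi'|\le C(\eta_i\ell^{-3/2}+d_i\ell^2)$. For large $J$ we have $\eta_i\le d_i$. The choice $\ell=(\eta_i/d_i)^{1/4}$ then gives $|\varphi|+|\varphi'|\le C\sqrt{\eta_id_i}$, and this bound is trivial if $\eta_i=0$. Using $d_i\le2^{i-j}d_j$, we conclude that
\[
\|\Lambda\|_*^2\le C\sum_{J\le j\le i}\frac{\eta_j^2+4^{j-i}\eta_id_i}{d_jd_i}
\le C\sum_{j\ge J}\frac{\eta_j^2+\eta_j}{d_j}\le C\sum_{j\ge J}\frac{\eta_j^2+1}{d_j}\longrightarrow0 .\qedhere
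\]
\end{proof}

\begin{theorem}\label{main}
Let $P\in\mathscr P_+$ satisfy $\sum_n1/(nt_n(P))<\infty$ and $\inf_nt_{2n}(P)/t_n(P)>0$. Then, for every $Q\in\mathscr P_+$,
\[
\mu_P\sim\mu_Q\iff\Delta(P,Q)<\infty,\qquad\qquad\mu_P\perp\mu_Q\iff\Delta(P,Q)=\infty .
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{necessity} we may assume (\ref{standing}). By Lemmas~\ref{transfer} and \ref{prelim}, it suffices to show that $\Pi_P$ and $\Pi_Q$ are not singular. We first prove that the censored laws satisfy
\begin{equation}\label{goal}
\lim_{J\to\infty}\ \sup_{J'}\|\Pi_P-\Pi_Q\|_{\TV}=0 .
\end{equation}
Put $\varepsilon_J=\sum_{j\ge J}1/d_j$.

\emph{Step 1: reduction to half of the letters.} Change the odd rates from $p_k$ to $q_k$, and afterwards the even rates. It is enough to treat one of these changes, say on $\mathcal K$. The rates that stay fixed form one half of $P$ or one half of $Q$. Apply Lemma~\ref{clones} to them and condition on their types. By (\ref{halves}) and Lemma~\ref{prelim}, outside an event of probability at most $C\varepsilon_J$, their conditional law $B$ has the form required in Lemma~\ref{smooth}.

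Take the paths of Lemma~\ref{path}, and put $W=\prod_{k\in\mathcal K}g_k$ and $W_k=\prod_{l\in\mathcal K,\,l\ne k}g_l$. We have $\|g_k-\delta_\infty\|_{\TV}\le C2^{J'-x(k)}$ and $\|\dot g_k\|_{\TV}\le C\sigma_k2^{J'-x(k)}$. By (\ref{counts}), the products converge and $\dot W=\sum_k\dot g_kW_k$, with tails that are uniformly small in $s$. It remains to show that $\int_0^3\|B\dot W\|_{\TV}\,ds\to0$, uniformly in $J'$ and $B$.

\emph{Step 2: an exact expansion.} For $\bj=(j_1,\dots,j_r)$ put
\[
V_{k,\bj}=\dot g_k^{[j_1]}\otimes(b_{j_1}-g_k)^{[j_2]}\otimes\dots\otimes(b_{j_{r-1}}-g_k)^{[j_r]},\qquad V_{\bj}=\sum_kV_{k,\bj},
\]
and, summing over all $\bj$ of length $r$,
\[
\mathcal T_r=\sum_{\bj}V_{\bj}B_{\bj},\qquad\mathcal R_r=\sum_{\bj}\sum_kV_{k,\bj}\,B_{\bj}\,b_{j_r}W_k .
\]
Then $B\dot W=\mathcal R_1$. Substitute $b_{j_r}=g_k+\sum_i(b_{j_r}-g_k)^{[i]}$ in $\mathcal R_r$, and use $g_kW_k=W$ and $B_{\bj}=B_{(\bj,i)}b_i$. This gives $\mathcal R_r=W\mathcal T_r+\mathcal R_{r+1}$ for $r\le3$. Since $W$ is a probability law,
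\begin{equation}\label{expansion}
\|B\dot W\|_{\TV}\le\|\mathcal T_1\|_{\TV}+\|\mathcal T_2\|_{\TV}+\|\mathcal T_3\|_{\TV}+\|\mathcal R_4\|_{\TV}.
\end{equation}

\emph{Step 3: orders one and two.} Lemma~\ref{smooth} gives $\|\mathcal T_1\|_{\TV}\le C\|M_1\|_*$. Next,
\[
V_{(j,i)}=M_1^{[j]}\otimes b_j^{[i]}-\sum_k\dot g_k^{[j]}\otimes g_k^{[i]} .
\]
The algebra is commutative and $B_{(j,i)}=B_{(i,j)}$. So $\mathcal T_2$ does not change if the last sum is replaced by half of the $(j,i)$ piece of $M_2$. As $\|b_j^{[i]}\|\le2$, Lemma~\ref{smooth} gives
\[
\|\mathcal T_2\|_{\TV}\le C\big(\sqrt{\varepsilon_J}\,\|M_1\|_*+\|M_2\|_*\big).
\]

\emph{Step 4: orders three and four.} By the definition of pieces, $(b_j-g_k)^{[i]}$ equals $-g_k^{[i]}$ if $i<j$, and $(\delta_0-g_k)^{[i]}$ if $i>j$. In all cases its norm is at most $C$. Let $j_-$ and $j_+$ be the smallest and largest entries of $\bj$, and let $\ell=j_+-j_-$. The first occurrence of $j_-$ in $\bj$ either opens the list or follows a larger entry. The first occurrence of $j_+$ either opens the list or follows a smaller entry. Hence (\ref{tails}) gives
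\[
\|V_{k,\bj}\|\le C\sigma_k\,\omega_x^-(j_-)\,\omega_x^+(j_+),\qquad x=x(k).
\]
By (\ref{counts}), $n_x\omega_x^+(j_+)\le C2^xz_{j_+}$. Summing over $k$, and using (\ref{counts}) once more, we obtain
\begin{align*}
\sum_k\|V_{k,\bj}\|&\le Cz_{j_+}\sum_{0\le x\le j_+}\min(2^x,2^{j_-})+C\,2^{j_-}\sum_{x>j_+}n_x2^{-x}\\
&\le C(1+\ell)\,2^{j_-}z_{j_+}\le C\,2^{-\ell/4}\sqrt{d_{j_-}d_{j_+}} .
\end{align*}
The last step uses $z_{j_+}\le\sqrt{z_{j_-}z_{j_+}}$.

Remove from $\bj$ one smallest and one largest entry. Call the remaining entry $j'$ if $r=3$, and the remaining entries $j',j''$ if $r=4$. At most $C(1+\ell)^3$ lists have a given $\ell$ and contain a given entry. Apply Lemma~\ref{smooth} to the whole of $\mathcal T_3$, and to each summand of $\mathcal R_4$ separately. This yields
\[
\|\mathcal T_3\|_{\TV}^2\le C\sum_{\bj}\frac{2^{-\ell/2}}{d_{j'}}\le C\varepsilon_J,\qquad
\|\mathcal R_4\|_{\TV}\le C\sum_{\bj}2^{-\ell/4}\Big(\frac1{d_{j'}}+\frac1{d_{j''}}\Big)\le C\varepsilon_J .
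\]
Together with (\ref{expansion}), Step 3 and Lemma~\ref{path}, this proves (\ref{goal}).

\emph{Step 5: removing the censoring.} Fix $J$ so that the supremum in (\ref{goal}) is at most 1, and let $J'\to\infty$. The corresponding $\sigma$-fields increase, so the bound persists for the laws in which only the points of $(0,2^J]$ are moved to 0. Singular probability laws are at distance 2, so these two laws are not singular. They remain non-singular when the points at 0 are scattered independently and uniformly over $(0,2^J]$. The resulting laws are equivalent to the uncensored $\Pi_P$ and $\Pi_Q$, because finitely many points fall in $(0,2^J]$ and each has a positive density there. Hence $\Pi_P$ and $\Pi_Q$ are not singular.
\end{proof}

The second hypothesis of Theorem~\ref{main} holds whenever $t_n$ is within constant factors of a regularly varying sequence. Both hypotheses hold for the tails $p_k\asymp k^{-\lambda}$ and $p_k\asymp1/(k\ln^\lambda k)$ with $\lambda>1$, for which $t_n\asymp n^{1/\lambda}$ and $t_n\asymp n/\ln^{\lambda-1}n$ respectively.

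\section{Constructed Examples.}

The first example locates the transition of Theorem~\ref{threshold}. Every distribution in Domain 1 is rigid, and by (\ref{dyadic}) so is every distribution in Domain $T$. Domain 2 contains both kinds.

\begin{example}\label{stretched}
Let $p_k=c\exp(-k^\beta)$ with $0<\beta<1$. For large $j$, the number of $p_k$ in $(2^{-j-1},2^{-j}]$ is of order $j^{1/\beta-1}$. Hence $t_n\asymp(\ln n)^{1/\beta-1}$ for $n\ge2$, and $P$ lies in Domain 2. It is rigid if $\beta\ge1/2$ and tolerant if $\beta<1/2$. Splitting one letter into two can be detected with certainty exactly when $\beta\ge1/2$.
\end{example}

The second example shows that the term with $\kappa_n$ cannot be dropped from (\ref{Delta}).

\begin{example}
Take $P$ from Example~\ref{stretched} with $\beta<1/2$. Form $Q$ by splitting the first letter into infinitely many letters with probabilities $2^{-l}p_1$, $l\ge1$. Then $t_n(Q)-t_n(P)$ is bounded, so the first part of (\ref{Delta}) converges. However, $\kappa_n(Q)-\kappa_n(P)\asymp\ln n$ for large $n$. By Theorem~\ref{main}, $\mu_P\sim\mu_Q$ if $\beta<1/4$, and $\mu_P\perp\mu_Q$ if $1/4\le\beta<1/2$.
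\end{example}

The third example shows that equivalence can hold well beyond the reach of a letter-by-letter comparison.

\begin{example}\label{blocks}
Let $p_k=ck^{-1/\alpha}$ with $0<\alpha<1$, so that $t_n(P)\asymp n^\alpha$. Fix $r>2$, and form $Q$ by replacing the probabilities in each block $m^r\le k<(m+1)^r$ by their average. For large $m$, the sum of $(p_k/q_k-1)^2$ over the $m$th block is of order $m^{r-3}$. So the series in Remark~\ref{labels} diverges.

In a Taylor expansion about the block averages the linear terms cancel. Thus $\Phi_Q(u)-\Phi_P(u)$ lies between constant multiples of two sums of the form
\[
\sum_mm^{r-3}y_m^2e^{-cy_m},\qquad y_m=um^{-r/\alpha}.
\]
It is therefore of order $u^{\alpha(1-2/r)}$ as $u\to\infty$. The same expansion bounds $|h_Q(u)-h_P(u)|$ by this order. By (\ref{poisson}) and Theorem~\ref{main}, $\mu_P\sim\mu_Q$ if $2<r<4$, and $\mu_P\perp\mu_Q$ if $r\ge4$.
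\end{example}

\section{A Statistical Implication.}

Suppose that $P$ is to be tested against $Q$ from the accumulation curve $S_1,\dots,S_N$. Tests with both error probabilities tending to zero exist exactly when $\mu_P\perp\mu_Q$. If $\mu_P\sim\mu_Q$, then every sequence of tests whose size tends to zero has power tending to zero. Corollary~\ref{domains} shows that any two distributions from different domains can be separated. Under the hypotheses of Theorem~\ref{main}, the linear statistics (\ref{tests}) give a consistent test whenever any consistent test exists.

The theorem also says how much of the tail index is visible. Suppose that $t_n(P)\asymp n^\alpha$ and $t_n(Q)-t_n(P)=(b+o(1))n^\beta$, where $b\ne0$ and $0<\beta<\alpha<1$. Then the correction can be detected from the extremes if and only if $\beta\ge\alpha/2$.

Two cases are not settled here. We do not know whether the condition $\inf t_{2n}/t_n>0$ can be removed from Theorem~\ref{main}. For rigid distributions we have shown that $\Delta(P,Q)<\infty$ is necessary for equivalence, but we have proved it sufficient only for finite modifications.

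\section*{References.}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Djellouli, Y. and Gaudreau Lamarre, P. Y. (2025). On the rigidity of projected perturbed lattices. arXiv:2511.10610.
\item Ghosh, S. and Peres, Y. (2017). Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues. \emph{Duke Math. J.} 166, 1789--1858.
\item Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\item Holroyd, A. E. and Soo, T. (2013). Insertion and deletion tolerance of point processes. \emph{Electron. J. Probab.} 18. arXiv:1007.3538.
\item Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Ann. of Math.} 49, 214--224.
\item Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.} 17, 373--401.
\item Miller, D. R. (1985). \emph{Exponential Order Statistic Models of Software Reliability Growth.} NASA Contractor Report 3909.
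\item Peres, Y. and Sly, A. (2014). Rigidity and tolerance for perturbed lattices. arXiv:1409.4490.
\item R\'enyi, A. (1962). Th\'eorie des \'el\'ements saillants d'une suite d'observations. \emph{Ann. Fac. Sci. Univ. Clermont-Ferrand} 8, 7--13.
\item Roos, B. (2010). Closeness of convolutions of probability measures. \emph{Bernoulli} 16, 23--50.
\item Takahashi, Y. (1990). Absolute continuity of Poisson random fields. \emph{Publ. Res. Inst. Math. Sci.} 26, 629--647.
\item Zhang, Z. (2018). Domains of attraction on countable alphabets. \emph{Bernoulli} 24, 873--894. arXiv:1504.06558.
\item Zito, A., Rigon, T., Ovaskainen, O. and Dunson, D. (2020). Bayesian nonparametric modelling of sequential discoveries. arXiv:2011.06629.
\end{list}

\end{document}
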